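# Monotone Multigrid Methods for Elliptic Variational Inequalities: Convergence Rates without Non-Degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze Kornhuber's standard and truncated monotone multigrid methods for variational inequalities of the second kind. The nonlinearity is piecewise quadratic with one threshold. It is discretized by linear finite elements on quasi-uniform nested meshes of levels $0,\dots,j$ in $d\ge2$ dimensions. We bound the energy contraction of every cycle in terms of $j$ and of the number of nodes that the smoother leaves in a wrong phase, and we show that this bound is sharp up to constants. Without any non-degeneracy assumption, the asymptotic rates are at most $1-c(j+1)^{-2}$ for $d=2$ and $1-c\,4^{-j(d-2)/d}$ for $d\ge3$. The same rates hold globally, up to a total delay of $O(j^3n_j)$ cycles for $n_j$ unknowns. This delay bound is independent of the load, the nonlinearity and the initial iterate. For $d=2$ it is optimal up to a power of $j$.

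**Key words:** convex optimization, multigrid methods, truncated nodal basis, degenerate problems

**AMS (MOS) subject classifications:** 65N30, 65N55, 65K15

## Chapter 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded polyhedral Lipschitz domain, and let
$$\mathcal J(v)=\tfrac12a(v,v)-\ell(v),\qquad v\in H^1_0(\Omega),$$
with $\ell\in H^{-1}(\Omega)$. The bilinear form $a(\cdot,\cdot)$ is symmetric, continuous and elliptic. It is also local: $a(v,v')=0$ if the supports of $v$ and $v'$ overlap in a null set. We write $\|v\|^2=a(v,v)$ and denote the $L^2$-norm by $\|\cdot\|_0$. A change of phase at $\theta_0\in\mathbb R$ is described by the convex function with $\Phi(\theta_0)=0$ and
$$\Phi(z)=\begin{cases}\frac12a_1(z-\theta_0)^2+s_1|z-\theta_0|,&z<\theta_0,\\ \frac12a_2(z-\theta_0)^2+s_2|z-\theta_0|,&z>\theta_0.\end{cases}\tag{1.1}$$
Here $a_1,a_2\in[0,\infty)$ and $s_1,s_2\in[0,\infty]$, so that obstacle problems are included.

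Let $\mathcal T_0,\dots,\mathcal T_j$, $j\ge1$, be nested, conforming, uniformly shape regular partitions of $\Omega$ into closed simplices. All simplices of $\mathcal T_k$ have diameter of order $h_k=2^{-k}$. The space $\mathcal S_k\subset H_0^1(\Omega)$ of linear finite elements has the nodal basis $\Lambda_k=\{\lambda_p^{(k)}\mid p\in\mathcal N_k\}$, where $\mathcal N_k$ consists of the $n_k\ge1$ interior nodes. With $|p|=\int_\Omega\lambda_p^{(j)}dx$, the discrete problem is to find the minimizer $u_j\in\mathcal S_j$ of
$$F(v)=\mathcal J(v)+\sum_{p\in\mathcal N_j}\Phi(v(p))\,|p|.\tag{1.2}$$
It is characterized by
$$g_p:=\bigl(\ell(\lambda_p^{(j)})-a(u_j,\lambda_p^{(j)})\bigr)/|p|\in\partial\Phi(u_j(p)),\qquad p\in\mathcal N_j.\tag{1.3}$$
The problem is *non-degenerate* if $-s_1<g_p<s_2$ whenever $u_j(p)=\theta_0$.

Kornhuber [8, 9] introduced two V-cycles for (1.2), the *standard* and the *truncated monotone multigrid method*. In both, a Gauss–Seidel sweep assigns a phase to each node, and the coarse grid corrections must respect these phases. He proved global convergence. For non-degenerate problems in two dimensions, he showed that the iteration eventually becomes linear, and he deduced the asymptotic rate $1-c(j+1)^{-3}$ from joint work with Yserentant [10]; see [9, Theorems 3.1 and 3.2]. This argument gives no rate for degenerate problems or for the transient part of the iteration.

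Much has since been learned about obstacle problems; we refer to the survey of Gräser and Kornhuber [7]. Badea, Tai and Wang [4] and Tai [15] obtained global rates for subspace and constraint decomposition methods by means of a nonlinear interpolation. Badea [1] proved the global rate $1-cj^{-3}$ for the standard monotone multigrid method in two dimensions, and $1-c2^{-j}/j$ in three. Recently, Park [14] determined the sharp mesh dependence for this method. For problems of the second kind, global rates are known for other iterations, see Badea and Krause [3] and Badea [2]. Outside the multigrid framework, Chen, Peng and Wang [5] solve obstacle problems for graph Laplacians in nearly linear time.

Two features separate the methods of [9] from the obstacle setting of [1, 14]. First, the admissible set of the coarse grid correction changes from cycle to cycle and *need not contain the solution*. Second, truncated search directions can have much larger energy than nodal basis functions. To our knowledge, multigrid rates for these two methods have so far been available only for non-degenerate problems, and only after the phases have settled.

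We remove both restrictions without changing the algorithms. Let $u_j^\nu$ be the iterates, with $F(u_j^0)<\infty$, and put $\mathcal E_\nu=F(u_j^\nu)-F(u_j)$. Let $w^\nu$ be the result of smoothing $u_j^\nu$. A node $p$ is *misplaced* in cycle $\nu$ if
$$w^\nu(p)\le\theta_0<u_j(p)\qquad\text{or}\qquad u_j(p)<\theta_0\le w^\nu(p).\tag{1.4}$$
Let $m_\nu$ be the number of such nodes. Define
$$\kappa_j=\begin{cases}(j+1)^2,&d=2,\\4^{j(d-2)/d},&d\ge3,\end{cases}\qquad
\gamma_j(m)=\begin{cases}m\,(2+\ln(n_j/m))^2,&d=2,\\m^{2/d},&d\ge3,\end{cases}\tag{1.5}$$
with $\gamma_j(0)=0$. The function $\gamma_j$ is increasing on $[0,n_j]$. Our main result is that both methods satisfy
$$\mathcal E_{\nu+1}\le\Bigl(1-\frac{c}{\kappa_j+\gamma_j(m_\nu)}\Bigr)\mathcal E_\nu\qquad\text{for all }\nu\ge0.\tag{1.6}$$
Throughout, $c$ and $C$ are positive constants depending only on $\Omega$, on the shape regularity and quasi-uniformity of the meshes, and on the continuity and ellipticity constants of $a(\cdot,\cdot)$. In particular, they are independent of $j$, $\ell$, $\Phi$ and $u_j^0$.

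A node with $u_j(p)=\theta_0$ is never misplaced. Hence $m_\nu=0$ for large $\nu$, *even if the phases do not converge*, and (1.6) gives the asymptotic rate $1-c/\kappa_j$ for every problem. A counting argument then shows that all slower cycles together cause a delay of at most $C(j+1)^3n_j$ cycles. In view of [14], we claim no novelty for the order of $\kappa_j$ in the case of obstacle problems with the standard basis. The contribution is the treatment of the two methods of [9], the sharp dependence on $m_\nu$, and the bounds on the delay.

Chapter 2 contains estimates for arbitrary search directions. They are combined with a multilevel decomposition in Chapter 3. The model problems of Chapter 4 show that (1.6) is sharp for every bound on $m_\nu$, and that the delay bound is sharp up to a power of $j$ when $d=2$.

## Chapter 2. Extended Relaxation Methods

We consider a single cycle and write $\mathcal E=\mathcal E_\nu$, $G=\mathcal E_\nu-\mathcal E_{\nu+1}$ and $w=w^\nu$.

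The cycle begins with *fine grid smoothing*. Starting from $u_j^\nu$, the energy $F$ is minimized exactly in each direction $\lambda_p^{(j)}$, once and in an arbitrary order. The result is $w$. Nodes with $w(p)=\theta_0$ are called *critical*. The phases of $w$ define the intervals
$$[\underline\varphi(p),\overline\varphi(p)]=\begin{cases}[-\infty,\theta_0],&w(p)<\theta_0,\\ \{\theta_0\},&w(p)=\theta_0,\\ [\theta_0,\infty],&w(p)>\theta_0,\end{cases}$$
and the set $\mathcal K=\{v\in\mathcal S_j\mid\underline\varphi(p)\le v(p)\le\overline\varphi(p),\ p\in\mathcal N_j\}$.

The *coarse grid correction* starts from $w_0=w$ and consists of finitely many steps $i=1,2,\dots$. Step $i$ uses a direction $0\ne\mu_i\in\mathcal S_j$ and a closed interval $I_i$ such that
$$0\in I_i,\qquad w_{i-1}+z\mu_i\in\mathcal K\quad\text{for all }z\in I_i.\tag{2.1}$$
The interval may depend on the preceding steps. We minimize $F(w_{i-1}+z\mu_i)$ over $z\in I_i$, call the resulting correction $v_i$, and set $w_i=w_{i-1}+v_i$. The last $w_i$ is $u_j^{\nu+1}$.

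Every fine or coarse correction $v$ comes from minimizing $F$ over an interval containing the current iterate. Since $F-\frac12\|\cdot\|^2$ is convex, it lowers $F$ by at least $\frac12\|v\|^2$. Thus
$$\sum_{\text{all corrections }v}\|v\|^2\le2G\le2\mathcal E.\tag{2.2}$$

Let $w^{[p]}$ be the intermediate iterate directly after the smoothing step at $p$. Its value at $p$ is $w(p)$, so that
$$g^\nu_p:=\bigl(\ell(\lambda_p^{(j)})-a(w^{[p]},\lambda_p^{(j)})\bigr)/|p|\in\partial\Phi(w(p)).\tag{2.3}$$
We introduce the error $e=u_j-w$ and the residual
$$\rho(v)=\ell(v)-a(w,v)-\sum_{p\in\mathcal N_j}g_p^\nu\,v(p)\,|p|.$$
For $v\in\mathcal S_k$ we put $|v|_k^2=h_k^{d-2}\sum_{q\in\mathcal N_k}v(q)^2$. By scaling,
$$c\,|v|_k\le h_k^{-1}\|v\|_0\le C|v|_k,\qquad\|v\|\le C|v|_k,\qquad c\,h_k^{d-2}\le\|\lambda_q^{(k)}\|^2\le Ch_k^{d-2}.\tag{2.4}$$

**Lemma 2.1** *We have $\mathcal E-G\le\rho(e)$. Moreover, $|\rho(v)|\le C\sqrt G\,|v|_j$ for all $v\in\mathcal S_j$.*

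**Proof.** By (2.3), $-\rho$ is a subgradient of $F$ at $w$. Hence
$$\mathcal E-G=F(u_j^{\nu+1})-F(u_j)\le F(w)-F(u_j)\le\rho(e).$$
Further, $\rho(\lambda_p^{(j)})=-a(w-w^{[p]},\lambda_p^{(j)})$, and $w-w^{[p]}$ is the sum of the fine grid corrections made after the one at $p$. By locality, only the corrections at the boundedly many neighbors of $p$ contribute. The second assertion now follows from the Cauchy–Schwarz inequality, (2.2) and (2.4). ∎

On $\mathcal K$ the energy is quadratic. Put
$$b(v,v')=\sum_{w(p)<\theta_0}a_1v(p)v'(p)|p|+\sum_{w(p)>\theta_0}a_2v(p)v'(p)|p|,$$
and let $a_w=a+b$ and $\|v\|_w^2=a_w(v,v)$. If $w+v\in\mathcal K$, then $v$ vanishes at the critical nodes, and
$$F(w+v)=F(w)-\rho(v)+\tfrac12\|v\|_w^2.\tag{2.5}$$

**Lemma 2.2** *We have $\sum_i\|v_i\|_w^2\le2G$. For any choice of numbers $t_i\in I_i$,*
$$\rho\Bigl(\sum_it_i\mu_i\Bigr)\le G+\sum_i\sum_{l\le i}a_w(v_l,t_i\mu_i).\tag{2.6}$$

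**Proof.** Let $\rho_i=\rho-a_w(v_1+\dots+v_i,\cdot)$. By (2.5), the optimality condition of step $i$ reads $\rho_i(t\mu_i)\le\rho_i(v_i)$ for all $t\in I_i$. The decrease of $F$ in this step is
$$G_i=\rho_i(v_i)+\tfrac12\|v_i\|_w^2.$$
The choice $t=0$ gives $\frac12\|v_i\|_w^2\le G_i$, and the choice $t=t_i$ gives $\rho_i(t_i\mu_i)\le G_i$. It remains to sum over $i$. ∎

Since $u_j$ need not lie in $\mathcal K$, we split the error. Let $\hat u\in\mathcal K$ be obtained by projecting each value $u_j(p)$ onto $[\underline\varphi(p),\overline\varphi(p)]$, and set
$$\hat e=\hat u-w,\qquad\delta=u_j-\hat u,\qquad\text{so that }e=\hat e+\delta.$$
Both $\hat e(p)$ and $\delta(p)$ lie between $0$ and $e(p)$. The part $\hat e$ vanishes at the critical nodes. The *defect* $\delta$ equals $u_j(p)-\theta_0$ at the misplaced nodes and vanishes at all other nodes.

**Lemma 2.3** *We have $\|e\|^2+b(\hat e,\hat e)\le2\mathcal E$.*

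**Proof.** By (1.3), every $v\in\mathcal S_j$ satisfies
$$F(v)-F(u_j)=\tfrac12\|v-u_j\|^2+\sum_{p\in\mathcal N_j}D_p(v(p))\,|p|,\tag{2.7}$$
where
$$D_p(z)=\Phi(z)-\Phi(u_j(p))-g_p\,(z-u_j(p))\ge0.$$
The convex function $D_p$ vanishes at $u_j(p)$. It is therefore nondecreasing along the segment from $u_j(p)$ to $w(p)$, which contains $\hat u(p)$.

If $w(p)<\theta_0$, then between $\hat u(p)$ and $w(p)$ the function $D_p$ is a polynomial with constant second derivative $a_1$. Hence $D_p(w(p))\ge\frac12a_1\hat e(p)^2$. The case $w(p)>\theta_0$ is symmetric. Taking $v=w$ in (2.7) and using $F(w)\le F(u_j^\nu)$ completes the proof. ∎

## Chapter 3. Monotone Multigrid Methods

In the methods of [9], the coarse grid correction visits the levels $k=j-1,\dots,0$, and on each level the nodes $q\in\mathcal N_k$ in some order.

The *standard method* uses the directions $\mu_q^{(k)}=\lambda_q^{(k)}$. The *truncated method* skips critical nodes $q$. At the other nodes it obtains $\mu_q^{(k)}$ from $\lambda_q^{(k)}$ as follows: for $l=k+1,\dots,j$ in turn, the current function is expanded in the basis $\Lambda_l$ and the coefficients at critical nodes are set to zero.

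We call $q\in\mathcal N_k$ *free* on level $k$ if $\lambda_q^{(k)}$ vanishes at all critical nodes. For both methods,
$$0\le\mu_q^{(k)}\le\lambda_q^{(k)},\qquad\mu_q^{(k)}=\lambda_q^{(k)}\ \text{ if $q$ is free on level $k$}.\tag{3.1}$$
The *children* of $q\in\mathcal N_k$ form the set $\mathcal C_k(q)=\{p\in\mathcal N_{k+1}\mid\lambda_q^{(k)}(p)>0\}$. As $\lambda_q^{(k)}$ is a positive combination of the functions $\lambda_p^{(k+1)}$, $p\in\mathcal C_k(q)$, the children of a free node are free.

The correction at $q$ is $z_k(q)\mu_q^{(k)}$, with $z_k(q)$ confined to an interval $[\underline\psi_k(q),\overline\psi_k(q)]$. We set $z_k(q)=0$ at skipped nodes, and $z_j=0$. The intervals are computed by recursive restriction from $\underline\psi_j=\underline\varphi-w$ and $\overline\psi_j=\overline\varphi-w$. We use only two properties of this restriction. It is *monotone*, so that (2.1) holds. It is *quasioptimal*, so that at free nodes
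$$\overline\psi_k(q)\ge\min_{p\in\mathcal C_k(q)}\bigl(\overline\psi_{k+1}(p)-z_{k+1}(p)\bigr),\qquad
\underline\psi_k(q)\le\max_{p\in\mathcal C_k(q)}\bigl(\underline\psi_{k+1}(p)-z_{k+1}(p)\bigr).\tag{3.2}$$
This covers the restrictions of Kornhuber [8] and that of Mandel [12], for which (3.2) holds with equality.

Let $\sigma_j=j+1$ for $d=2$ and $\sigma_j=1$ for $d\ge3$. Put $k_0=\lfloor j(d-2)/d\rfloor<j$. Then
$$j+h_{k_0}^{-2}+\sigma_j\sum_{k=k_0}^{j}(h_k/h_j)^{d-2}\le C\kappa_j.\tag{3.3}$$
The level $k_0$ enters only the analysis. We start with a classical estimate, cf. Yserentant [16] for $d=2$. Write $\operatorname{osc}_Tv=\max_Tv-\min_Tv$.

**Lemma 3.1** *For $v\in\mathcal S_j$ and $0\le k\le j$,*
$$\max_\Omega v^2+\sum_{T\in\mathcal T_k}(\operatorname{osc}_Tv)^2\le C\sigma_jh_j^{2-d}\|v\|^2.$$

**Proof.** Let $\bar v_T$ be the mean of $v$ on $T\in\mathcal T_k$. By [6, Lemma 7.16] and shape regularity,
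$$|v(x)-\bar v_T|\le C\int_T|x-y|^{1-d}|\nabla v(y)|\,dy\qquad\text{for almost all }x\in T.$$
The part of the integral with $|x-y|<h_j$ is at most $Ch_j\|\nabla v\|_{L^\infty(T)}\le Ch_j^{1-d/2}\|\nabla v\|_{L^2(T)}$. By the Cauchy–Schwarz inequality, the rest is at most $C(\sigma_jh_j^{2-d})^{1/2}\|\nabla v\|_{L^2(T)}$. Squaring and summing over $T$ bounds the oscillations. Finally, $\max_\Omega|v|\le\sum_{T\in\mathcal T_0}\operatorname{osc}_Tv$, because $v$ vanishes on $\partial\Omega$. ∎

We now decompose the positive part of the error into admissible corrections. The use of local minima goes back to [4, 15]. The idea of adapting the decomposition to the corrections already made is due to Badea [1]. The variant below has nonzero coefficients *only at free nodes*, so that the energy of truncated functions never has to be estimated. The defect enters through
$$W=\sum_{k=k_0}^{j-1}W_k,\qquad W_k=h_k^{d-2}\sum_{T\in\mathcal T_k}\max_T\delta^2.$$

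**Lemma 3.2** *Let $f\in\mathcal S_j$ have the nodal values $\max\{e(p),0\}$. There are $y_k\in\mathcal S_k$, $0\le k<j$, with the following properties. Setting $y_{-1}=0$, the difference $\xi_k=y_k-y_{k-1}$ satisfies $0\le\xi_k(q)\le\overline\psi_k(q)$ at the free nodes of level $k$ and vanishes at the other nodes of $\mathcal N_k$. Moreover,*
$$|f-y_{j-1}|_j^2+\sum_{k=0}^{j-1}\Bigl(\|y_k\|_w^2+\sum_{q\in\mathcal N_k}\xi_k(q)^2\|\lambda_q^{(k)}\|_w^2\Bigr)\le C(\kappa_j\mathcal E+W).\tag{3.4}$$

**Proof.** Let $y_j\in\mathcal S_j$ have the nodal values $\max\{\hat e(p),0\}$. Then $0\le f(p)-y_j(p)\le|\delta(p)|$. Define
$$y_k(q)=\min_{p\in\mathcal C_k(q)}\max\{y_{k+1}(p)-|z_{k+1}(p)|,\,0\},\qquad q\in\mathcal N_k,\tag{3.5}$$
for $k=j-1,\dots,k_0$, and let $y_k=0$ for $k<k_0$.

*Admissibility.* For $p\in\mathcal N_{k+1}$ we have $y_k(p)=\sum_qy_k(q)\lambda_q^{(k)}(p)\le y_{k+1}(p)$, since $p$ is a child of each contributing $q$. Thus
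$$0\le\xi_k\le y_k\le y_j\le f\qquad\text{in }\Omega.\tag{3.6}$$
In particular, $0\le y_k(q)\lambda_q^{(k)}\le y_j$. As $y_j$ vanishes at the critical nodes, $y_k(q)=\xi_k(q)=0$ unless $q$ is free.

We show $y_k(q)\le\overline\psi_k(q)$ at free nodes by downward induction. For $k=j$ this follows from $\hat u,w\in\mathcal K$. For $k<j$ it is trivial if $y_k(q)=0$. Otherwise, (3.5), the induction hypothesis and (3.2) give
$$y_k(q)=\min_{p\in\mathcal C_k(q)}\bigl(y_{k+1}(p)-|z_{k+1}(p)|\bigr)\le\overline\psi_k(q).$$

*Approximation.* Let $k_0\le k<j$ and $q\in\mathcal N_k$. For $k<l<j$, let $\zeta_l(q)$ be the maximum of $|z_l(p)|$ over the free nodes $p$ of level $l$ with $\lambda_q^{(k)}(p)>0$, or zero if there is no such node. We claim that some $p\in\mathcal N_j$ with $\lambda_q^{(k)}(p)>0$ satisfies
$$y_k(q)\ge y_j(p)-\sum_{l=k+1}^{j-1}\zeta_l(q).$$
If $q$ is not free, take a critical node $p$ with $\lambda_q^{(k)}(p)>0$. If $q$ is free, pass repeatedly to a child attaining the minimum in (3.5), until level $j$ is reached. All nodes of this chain are free, and $\lambda_q^{(k)}$ is positive at each of them. This proves the claim.

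The nodes $p$ and $q$ lie in a common simplex of $\mathcal T_k$. Also $\operatorname{osc}_Tf\le\operatorname{osc}_Te$, because the extrema are attained at vertices of $\mathcal T_j$. Hence
$$0\le f(q)-y_k(q)\le\max_{T\in\mathcal T_k,\ q\in T}\Bigl(\operatorname{osc}_Te+\max_T|\delta|\Bigr)+\sum_{l=k+1}^{j-1}\zeta_l(q).\tag{3.7}$$
At most $d+1$ functions of $\Lambda_k$ are positive at any point. So the Cauchy–Schwarz inequality, (3.1), (2.4) and (2.2) yield
$$\sum_{q\in\mathcal N_k}\Bigl(\sum_l\zeta_l(q)\Bigr)^2\le(d+1)\Bigl(\sum_lh_l^{2-d}\Bigr)\sum_lh_l^{d-2}\sum_{p\in\mathcal N_l\text{ free}}z_l(p)^2\le C\sigma_jh_j^{2-d}\mathcal E.$$
Let $\Pi_k$ denote nodal interpolation in $\mathcal S_k$, and put $R_k=\sigma_j(h_k/h_j)^{d-2}\mathcal E+W_k$. We square (3.7), sum over $q$, and apply Lemmas 3.1 and 2.3 to obtain
$$|\Pi_kf-y_k|_k^2\le CR_k.\tag{3.8}$$
By scaling and the same two lemmas,
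$$\|\Pi_kf\|^2+|\Pi_{k+1}f-\Pi_kf|_{k+1}^2\le Ch_k^{d-2}\sum_{T\in\mathcal T_k}(\operatorname{osc}_Tf)^2\le CR_k.\tag{3.9}$$

*Stability.* From (3.8), (3.9), (2.4) and the triangle inequality we get
$$\|y_k\|^2\le CR_k\quad(k_0\le k<j),\qquad|\xi_k|_k^2\le C(R_k+R_{k-1})\quad(k_0<k<j),$$
and $|f-y_{j-1}|_j^2\le CR_{j-1}$. On level $k_0$, (3.6) gives
$$|\xi_{k_0}|_{k_0}^2\le Ch_{k_0}^{-2}\|f\|_0^2\le Ch_{k_0}^{-2}\|e\|_0^2\le Ch_{k_0}^{-2}\mathcal E.$$
By (3.3), these estimates prove (3.4) with $\|\cdot\|$ in place of $\|\cdot\|_w$.

It remains to bound the terms containing $b$. The coefficients $\xi_k(q)$ are non-negative. Therefore (3.6) and Lemma 2.3 imply
$$\sum_q\xi_k(q)^2\,b(\lambda_q^{(k)},\lambda_q^{(k)})\le b(\xi_k,\xi_k)\le b(y_k,y_k)\le b(\hat e,\hat e)\le2\mathcal E.$$
These terms contribute at most $4j\mathcal E\le C\kappa_j\mathcal E$ to (3.4). ∎

Next we bound $W$, regardless of where the misplaced nodes are located. Call a misplaced node *essential* if $|u_j(p)-\theta_0|^2>h_j^2\mathcal E_\nu$. Let $m_\nu^*\le m_\nu$ be the number of essential nodes.

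**Lemma 3.3** *We have $W\le C(\kappa_j+\gamma_j(m_\nu^*))\,\mathcal E$.*

**Proof.** Write $m=m_\nu^*$. Let $\Omega_k$ be the union of the simplices of $\mathcal T_k$ that contain an essential node. Its volume is at most $Cmh_k^d$.

On the other simplices $\delta^2\le h_j^2\mathcal E$. They contribute at most $C\sum_{k<j}h_k^{-2}h_j^2\mathcal E\le C\mathcal E$ to $W$. For $T\subset\Omega_k$ we use
$$\max_T\delta^2\le\max_Te^2\le2(\operatorname{osc}_Te)^2+Ch_k^{-d}\int_Te^2\,dx.$$
By Lemma 3.1, Lemma 2.3 and (3.3), the oscillations contribute at most $C\kappa_j\mathcal E$. It remains to show, for $m\ge1$, that
$$\sum_{k=0}^jh_k^{-2}\int_{\Omega_k}e^2\,dx\le C\gamma_j(m)\|e\|^2.\tag{3.10}$$

Let $e^\star$ be the symmetric decreasing rearrangement of $|e|$. It is supported in the ball $|x|\le R$ having the volume of $\Omega$. The Pólya–Szegő and Hardy–Littlewood inequalities (see [11]) give
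$$\|\nabla e^\star\|_{L^2(\mathbb R^d)}\le\|\nabla e\|_0,\qquad\int_{\Omega_k}e^2\,dx\le\int_{|x|<r_k}(e^\star)^2\,dx,$$
where $r_k=C_1m^{1/d}h_k$ with a suitable constant $C_1$.

Let $d\ge3$. The sum of $h_k^{-2}$ over the levels with $r_k>|x|$ is at most $Cm^{2/d}|x|^{-2}$. So (3.10) follows from Hardy's inequality
$$\int|x|^{-2}(e^\star)^2\,dx\le\frac{4}{(d-2)^2}\int|\nabla e^\star|^2\,dx.$$

Let $d=2$. The levels with $r_k>R$ contribute at most $Cm\|e\|_0^2$ to (3.10). For $|x|<R$, radial integration and the Cauchy–Schwarz inequality give $e^\star(x)^2\le C\ln(R/|x|)\|e\|^2$. A level with $r_k\le R$ therefore contributes at most $Cm(1+\ln(R/r_k))\|e\|^2$. Since $n_j$ is of order $h_j^{-2}$, both the factor $1+\ln(R/r_k)$ and the number of such levels are at most $C(2+\ln(n_j/m))$. This proves (3.10). ∎

We can now prove the main result.

**Theorem 3.1** *In the setting of Chapter 1, the standard and the truncated monotone multigrid method satisfy*
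$$\mathcal E_{\nu+1}\le\Bigl(1-\frac c{\kappa_j+\gamma_j(m_\nu^*)}\Bigr)\mathcal E_\nu\le\Bigl(1-\frac c{\kappa_j+\gamma_j(m_\nu)}\Bigr)\mathcal E_\nu\tag{3.11}$$
*for every initial iterate of finite energy and all $\nu\ge0$. The constant $c\in(0,1)$ is independent of $j$, $\ell$, $\Phi$ and $u_j^0$.*

**Proof.** Put $K=\kappa_j+\gamma_j(m_\nu^*)$. By Lemma 3.2 we may take $t_i=\xi_k(q)$ in Lemma 2.2, where step $i$ belongs to level $k$ and node $q$. This coefficient vanishes unless $q$ is free. Hence (3.1) gives $t_i\mu_i=\xi_k(q)\lambda_q^{(k)}$, and $\sum_it_i\mu_i=y_{j-1}$.

Let $V_k$ be the sum of the corrections on level $k$. The levels are visited from fine to coarse, so (2.6) becomes
$$\rho(y_{j-1})\le G+\sum_{k=0}^{j-1}a_w(V_k,y_{k-1})+\sum_{\substack{l\le i\\ \text{on the same level}}}a_w(v_l,t_i\mu_i).\tag{3.12}$$
By (3.1) and locality, each search direction is $a_w$-orthogonal to all but boundedly many directions of its own level. Therefore
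$$\sum_k\|V_k\|_w^2\le C\sum_i\|v_i\|_w^2\le CG,$$
and the last sum in (3.12) is at most $C\sqrt G\,\bigl(\sum_i\|t_i\mu_i\|_w^2\bigr)^{1/2}$.

We apply the Cauchy–Schwarz inequality to the first sum in (3.12), and Lemma 2.1 to $\rho(f-y_{j-1})$. With (3.4) and Lemma 3.3, this gives
$$\rho(f)\le G+C\sqrt{GK\mathcal E}.$$
Reversing all signs, and using the lower bounds $\underline\psi_k$, we obtain the same estimate for $\rho(e-f)$. Now Lemma 2.1 and $G\le\mathcal E$ yield
$$\mathcal E\le G+\rho(e)\le3G+C\sqrt{GK\mathcal E}\le C\sqrt{GK\mathcal E}.$$
Thus $G\ge c\,\mathcal E/K$. The second inequality in (3.11) holds because $\gamma_j$ is increasing. ∎

To state the asymptotic result, we measure errors $v\in\mathcal S_j$ by
$$|||v|||^2=\|v\|^2+\sum_{p\in\mathcal N_j}\alpha_p\,v(p)^2|p|.$$
Here $\alpha_p=a_1$ if $u_j(p)<\theta_0$, or if $u_j(p)=\theta_0$ and $v(p)<0$. In all other cases $\alpha_p=a_2$.

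**Theorem 3.2** *Under the assumptions of Theorem 3.1, both methods converge. Whether or not the problem is degenerate, there is a $\nu_0$, depending on the problem and on $u_j^0$, such that*
$$|||u_j^{\nu+1}-u_j|||\le(1-c/\kappa_j)\,|||u_j^\nu-u_j|||,\qquad\nu\ge\nu_0.\tag{3.13}$$

**Proof.** Since $m_\nu\le n_j$, Theorem 3.1 gives $\mathcal E_\nu\to0$. No correction increases the energy, so by (2.7) all intermediate iterates converge to $u_j$. In particular $g_p^\nu\to g_p$.

Let $\nu$ be large. At a node with $u_j(p)\ne\theta_0$, the values $w^\nu(p)$ and $u_j^{\nu+1}(p)$ lie strictly on the same side of $\theta_0$ as $u_j(p)$. Hence $m_\nu=0$. It now suffices to show $\mathcal E_{\nu+1}=\frac12|||v|||^2$ for $v=u_j^{\nu+1}-u_j$, because (3.13) then follows by taking square roots in (3.11).

By (2.7), we have to check that $D_p(u_j^{\nu+1}(p))=\frac12\alpha_pv(p)^2$. This is clear if $u_j(p)\ne\theta_0$ or $v(p)=0$. If $u_j(p)=\theta_0$ and $v(p)>0$, then
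$$D_p(u_j^{\nu+1}(p))=\tfrac12a_2v(p)^2+(s_2-g_p)v(p).$$
In this case $u_j^{\nu+1}\in\mathcal K$ forces $w^\nu(p)>\theta_0$, so that $g_p^\nu\ge s_2$ by (2.3). As $g_p^\nu\to g_p\le s_2$, this can happen for large $\nu$ only if $g_p=s_2$. The case $v(p)<0$ is symmetric. ∎

For $d=2$ the factor in (3.13) is $1-c(j+1)^{-2}$. For non-degenerate problems, the errors eventually vanish wherever $u_j(p)=\theta_0$, and $|||\cdot|||$ is then the energy norm of the reduced linear problem on which the proof in [9] rests. The estimate in [9] is written with $\|\cdot\|$. We always have $\|\cdot\|\le|||\cdot|||$, with equality if $a_1=a_2=0$.

The index $\nu_0$ depends on the data. The total effect of the slow cycles, however, can be bounded in terms of the mesh alone, because each node is essential only in a limited range of accuracies.

**Theorem 3.3** *Under the assumptions of Theorem 3.1, both methods satisfy*
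$$\tfrac12\|u_j-u_j^\nu\|^2\le\mathcal E_\nu\le\exp\Bigl(-c\,\frac{\nu-N_j}{\kappa_j}\Bigr)\mathcal E_0,\qquad\nu\ge0,\tag{3.14}$$
*with the delay $N_j=C(j+1)^3n_j$.*

**Proof.** The first inequality follows from (2.7). Assume $\mathcal E_0>0$ and put $\varepsilon_r=2^{-r}\mathcal E_0$. Consider a cycle with $\varepsilon_{r+1}<\mathcal E_\nu\le\varepsilon_r$. At a misplaced node we have $|u_j(p)-\theta_0|\le|e(p)|$. By Lemmas 3.1 and 2.3, all essential nodes of this cycle therefore belong to
$$B_r=\bigl\{p\in\mathcal N_j\ \big|\ h_j^2\,\varepsilon_{r+1}<|u_j(p)-\theta_0|^2\le C\sigma_jh_j^{2-d}\varepsilon_r\bigr\}.$$
By Theorem 3.1, the number of cycles with $\varepsilon_{r+1}<\mathcal E_\nu\le\varepsilon_r$ is at most
$$C(\kappa_j+\gamma_j(\#B_r))\le C(\kappa_j+(j+1)^2\,\#B_r).$$
The two bounds in the definition of $B_r$ differ by a factor $C\sigma_j2^{jd}$. Hence each node belongs to at most $C(j+1)$ of the sets $B_r$, and $\sum_r\#B_r\le C(j+1)n_j$.

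Summing over $0\le r<i$, we find that $\mathcal E_\nu\le2^{-i}\mathcal E_0$ as soon as $\nu\ge C(\kappa_j\,i+(j+1)^3n_j)$. Since $\kappa_j\le Cn_j$, this implies (3.14). ∎

## Chapter 4. Model Problems

We test the preceding estimates on examples that can be analyzed rigorously. Every statement of this chapter holds for both methods.

Call $(k,A,\eta)$ a *configuration* if $0\le k\le j$, $A\subset\mathcal N_k$, and $\eta$ is a linear functional on $\mathcal S_j$ that annihilates all functions of $\mathcal S_k$ vanishing on $A$. We put
$$\Lambda_A=\Lambda_j\cup\{\lambda_q^{(l)}\mid k<l<j,\ q\in\mathcal N_l\setminus A\},\qquad\beta=\sum_{\lambda\in\Lambda_A}\frac{\eta(\lambda)^2}{\|\lambda\|^2}.$$
Suppose that $A$ is the critical set of $w^\nu$. Truncation then has no effect on levels finer than $k$. Hence the coarse grid corrections on levels $l\le k$ belong to $\mathcal S_k$, and they vanish on $A$ by (2.1). All other corrections are multiples of elements of $\Lambda_A$. By the Cauchy–Schwarz inequality and (2.2),
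$$|\eta(u_j^{\nu+1}-u_j^\nu)|^2\le2\beta\,(\mathcal E_\nu-\mathcal E_{\nu+1}).\tag{4.1}$$

**Lemma 4.1** *There are constants $j_0$ and $C_0$ such that the following holds for $j\ge j_0$.*

*(i) There are a configuration and a function $v\in\mathcal S_j$ vanishing on $A$ with $\eta(v)^2\ge c\,\kappa_j\beta\|v\|^2>0$.*

*(ii) For $C_0\le m\le n_j$ there are a configuration with $\#A\le m$ and a function $v\in\mathcal S_j$ with $\eta(v)^2\ge c\,\gamma_j(m)\beta\|v\|^2>0$.*

**Proof.** Fix $p_0\in\mathcal N_0$ and abbreviate $\lambda^{(l)}=\lambda_{p_0}^{(l)}$.

*The case $d\ge3$.* Take $A=\mathcal N_k$ and $\eta(v)=\int_\Omega v\,dx$. Then $\beta\le C\sum_{l\ge k}h_l^2\le Ch_k^2$.

For (i), choose $k=k_0$ and $v=\lambda^{(0)}-\sum_{p\in A}\lambda^{(0)}(p)\lambda_p^{(j)}$. Since $n_{k_0}\le Ch_j^{2-d}$, we have $\|v\|\le C$ and $\eta(v)\ge c-Ch_j^2$. The assertion follows from $h_{k_0}^{-2}\ge\kappa_j/4$.

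For (ii), let $C_0=n_0$ and $v=\lambda^{(0)}$. Choose the largest $k\le j$ with $n_k\le m$. Then $h_k^{-2}\ge cm^{2/d}$, as required.

*The case $d=2$.* Given $k<j$ and $A'\subset\mathcal N_k$, let $A$ consist of $A'$ and its neighbors in $\mathcal N_k$. Put
$$\eta=\sum_{r=k+1}^j\eta_r,\qquad\eta_r(v)=\sum_{p\in A'}\frac{\int v\,\lambda_p^{(r)}dx}{\int\lambda_p^{(r)}dx}.$$
This is a configuration, because a function of $\mathcal S_k$ vanishing on $A$ vanishes on the supports of $\lambda_p^{(k)}$, $p\in A'$.

Let $\lambda_q^{(l)}\in\Lambda_A$. If $r\le l$, then $0\le\eta_r(\lambda_q^{(l)})\le C4^{r-l}$, and this value is nonzero for at most $C4^{l-r}\#A'$ nodes $q$. If $r>l$, then $l<j$, so that $\lambda_q^{(l)}$ vanishes on $A'$. In this case $0\le\eta_r(\lambda_q^{(l)})\le C2^{l-r}$, and the value is nonzero for at most $C\#A'$ nodes $q$. In both cases
$$\sum_q\eta_r(\lambda_q^{(l)})^2\le C4^{-|r-l|}\#A'.$$
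The triangle inequality in $r$, followed by summation over $l$, gives
$$\beta\le C(j-k)\,\#A'.\tag{4.2}$$
We test $\eta$ with logarithmic functions, as is customary for hierarchical bases. From $\int|\nabla\lambda^{(l)}||\nabla\lambda^{(r)}|\,dx\le C2^{-|l-r|}$ we obtain, for all real $t_l$,
$$\Bigl\|\sum_lt_l\lambda^{(l)}\Bigr\|^2\le C\sum_lt_l^2.\tag{4.3}$$

For (i), take $k=0$, $A'=\{p_0\}$, $J=\lfloor j/2\rfloor$ and
$$v=\sum_{l=1}^J\bigl(\lambda^{(l)}-\lambda^{(l+J)}\bigr).$$
This function vanishes on $\mathcal N_0$. Up to an error $O(2^{-|l-r|})$, the value $\eta_r(\lambda^{(l)})$ is $1$ for $r\ge l$ and $0$ for $r<l$. Hence $\eta(\lambda^{(l)})=j-l+O(1)$ and $\eta(v)=J^2+O(j)$. On the other hand, $\beta\|v\|^2\le Cj^2$ by (4.2) and (4.3). This proves (i).

For (ii), let $k=k_1+s$ with integers $k_1,s\ge0$, and take
$$A'=\{p\in\mathcal N_k\mid\lambda^{(k_1)}(p)\ge\tfrac12\},\qquad v=\sum_{l=0}^{k_1}\lambda^{(l)}.$$
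Then $c4^s\le\#A'\le\#A\le C_04^s$, where we choose $C_0$ so large that also $n_j<C_04^j$. Let $s$ be maximal with $C_04^s\le m$. Then $s<j$, and we put $k_1=\lfloor(j-s)/2\rfloor$, so that $k<j$.

For $p\in A'$ and $r>k$ we have $v\ge v(p)\lambda_p^{(r)}\ge\frac12(k_1+1)\lambda_p^{(r)}$. Thus $\eta(v)\ge c\,(j-k)(k_1+1)\#A'$. With (4.2) and (4.3), we conclude that
$$\frac{\eta(v)^2}{\beta\|v\|^2}\ge c\,(j-k)(k_1+1)\,\#A'\ge c\,m(j-s)^2\ge c\,\gamma_j(m).\qquad∎$$

**Theorem 4.1** *Let the meshes and the form $a(\cdot,\cdot)$ be as in Chapter 1, and let $j\ge j_0$.*

*(i) There are a non-degenerate problem and an initial iterate with $\mathcal E_0>0$ such that all iterates have the phases of $u_j$, and*
$$\mathcal E_\nu\ge(1-C\nu/\kappa_j)\,\mathcal E_0,\qquad\nu\ge0.$$

*(ii) For each $0\le m\le n_j$ there are a problem and an initial iterate with $\mathcal E_0>0$, $m_0\le m$ and*
$$\mathcal E_1\ge\Bigl(1-\frac C{\kappa_j+\gamma_j(m)}\Bigr)\mathcal E_0.$$

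**Proof.** (i) Take the configuration of Lemma 4.1(i), and let $\theta_0=0$ and $\Phi(z)=|z|$. Define $u_j=0$ on $A$ and $u_j=1$ on $\mathcal N_j\setminus A$. On $\mathcal S_j$, put
$$\ell(v')=a(u_j,v')+\sum_{p\notin A}v'(p)|p|.$$
Then (1.3) holds with $g_p=0$ on $A$, so the problem is non-degenerate.

Let $\mathcal S_j^\circ\subset\mathcal S_j$ consist of the functions vanishing on $A$. Define $e^0\in\mathcal S_j^\circ$ by $a(e^0,\cdot)=\eta$ on $\mathcal S_j^\circ$, and set $u_j^0=u_j-e^0$. After multiplying $\eta$ by a small positive number, all intermediate iterates are as close to $u_j$ as we wish, by (2.7). They are then positive at the nodes outside $A$. They also remain zero on $A$, because the residual at $p\in A$ stays inside $(-|p|,|p|)$. Hence $A$ is the critical set in every cycle, $m_\nu=0$, and $\mathcal E_\nu=\frac12\|u_j-u_j^\nu\|^2$.

Summing (4.1) over the cycles, we get
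$$\mathcal E_0-\mathcal E_\nu\le\eta(u_j^\nu-u_j^0)\le\sqrt{2\beta\nu(\mathcal E_0-\mathcal E_\nu)},\qquad\text{so that}\quad\mathcal E_0-\mathcal E_\nu\le2\beta\nu.\tag{4.4}$$
The assertion follows, since $2\mathcal E_0=\|e^0\|^2\ge\eta(v)^2/\|v\|^2\ge c\,\kappa_j\beta$.

(ii) If $m<C_0$ or $\gamma_j(m)\le\kappa_j$, then $\gamma_j(m)\le C\kappa_j$ and part (i) applies. Otherwise take the configuration of Lemma 4.1(ii), with $\theta_0=0$ and $\Phi=0$. Define $e^0\in\mathcal S_j$ by $a(e^0,\cdot)=\eta$ on $\mathcal S_j$.

The smoother is now linear. It maps the error $e^0$ to an error $e$ that does not depend on $u_j$. Set $u_j=e$ on $A$ and $u_j=1+\max|e|$ on $\mathcal N_j\setminus A$. Put $\ell=a(u_j,\cdot)$ and $u_j^0=u_j-e^0$. The critical set of $w^0=u_j-e$ is $A$, and only nodes of $A$ can be misplaced. Thus $m_0\le m$, and (4.4) holds for $\nu=1$. Finally, $2\mathcal E_0\ge c\,\gamma_j(m)\beta$. ∎

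We turn to the delay. In the next example the critical nodes are released layer by layer. This effect is known from active set methods, see Papadopoulos and Hintermüller [13]. Here the front is forced to travel through a long winding channel.

**Theorem 4.2** *Let $\Omega=(0,1)^2$ and $a(v,v')=\int\nabla v\cdot\nabla v'\,dx$. Let $\mathcal T_j$ be the square grid of width $h=2^{-j-1}$ cut by parallel diagonals, and let the smoother use the red–black ordering. For every power of two $M$ with $2\le M\le2^{j-1}$, there is a non-degenerate problem such that the iterates starting from $u_j^0=0$ satisfy*
$$\mathcal E_\nu\ge c\,\exp(-C\nu/M)\,\mathcal E_0>0,\qquad0\le\nu\le n_j/(12M).\tag{4.5}$$

**Proof.** We measure lengths in grid steps. Here $|p|=h^2$, and $a(v,\lambda_p^{(j)})=(Lv)(p)$ is $4v(p)$ minus the sum of the values at the four horizontal and vertical neighbors.

*The problem.* Divide $\overline\Omega$ into $B^2$ closed squares of side $M$, where $B=2^{j+1}/M\ge4$. Number them $Q_1,Q_2,\dots$ row by row, reversing the direction in each new row. The channel $U$ consists of the nodes interior to the rectangles $Q_i\cup Q_{i+1}$. Every vertical run of nodes of $U$ has length less than $2M$. Therefore
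$$\sum_pv(p)^2\le CM^2\|v\|^2\qquad\text{for all $v\in\mathcal S_j$ vanishing at the nodes outside $U$}.\tag{4.6}$$
Let $\omega_i$ equal $\sin(\pi x/M)\sin(\pi y/M)$ in the local coordinates of $Q_i$, and zero elsewhere. We take $\theta_0=0$, $\Phi(z)=|z|$, and
$$\ell(\lambda_p^{(j)})=h^2+\varepsilon\omega_1(p)\quad(p\in U),\qquad\ell(\lambda_p^{(j)})=0\quad(p\notin U).$$
Let $u_j$ solve $Lu_j=\varepsilon\omega_1$ on $U$ and vanish at all other nodes. By the maximum principle, $u_j>0$ on $U$. For small $\varepsilon>0$ it satisfies (1.3), and the problem is non-degenerate. Moreover,
$$2\mathcal E_0=\|u_j\|^2=\varepsilon\sum_p\omega_1(p)u_j(p).$$
With (4.6) this gives $\mathcal E_0\le C\varepsilon^2M^4$. As in the preceding proof, all intermediate iterates vanish at the nodes outside $U$ if $\varepsilon$ is small.

*Decay of the solution.* We claim that
$$u_j\ge\frac{\varepsilon M^2}{2\pi^2}\,\vartheta^{\,i-1}\omega_i\quad\text{at the nodes of }Q_i,\qquad\vartheta=1/\sinh(3\pi/2).\tag{4.7}$$
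For $i=1$ this follows from the maximum principle, since $L\omega_1\le2\pi^2M^{-2}\omega_1$ inside $Q_1$.

Suppose that $u_j\ge\alpha\omega_i$ on $Q_i$. Choose coordinates with $Q_i=[0,M]^2$ and $Q_{i+1}=[M,2M]\times[0,M]$. Define $\tau>0$ by $\cosh\tau=2-\cos(\pi/M)$, so that $\tau\le\pi/M$. The function
$$\alpha\,\sin(\pi y/M)\,\frac{\sinh(\tau(2M-x))}{\sinh(3\tau M/2)}$$
is annihilated by $L$. It is bounded above by $u_j$ on the boundary of $[M/2,2M]\times[0,M]$, and hence also inside. On $Q_{i+1}$ we have
$$\sinh(\tau(2M-x))\ge\frac{\tau M}{\pi}\sin\frac{\pi(x-M)}{M}.$$
Since $t/\sinh t$ is decreasing and $\tau M\le\pi$, it follows that $u_j\ge\vartheta\alpha\,\omega_{i+1}$ on $Q_{i+1}$. This proves (4.7).

*Speed of the front.* A smoothing step at $p\in U\setminus Q_1$ produces the value zero if the four neighbors are zero. Coarse grid corrections do not change zero values. Hence, in one cycle, the set of nonzero nodes advances by at most two grid steps within $U$.

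A grid path in $U$ from $Q_1$ to $Q_i$ must cross $Q_2,\dots,Q_{i-1}$. Of any three consecutive squares in this list, at least one is crossed between opposite edges. The path therefore has length at least $M\lfloor(i-2)/3\rfloor$. Consequently, $u_j^\nu$ vanishes on $Q_i$ for $i=5+3\lfloor2\nu/M\rfloor$. In the stated range of $\nu$ we have $i\le B^2$. Now (4.6) and (4.7) yield
$$2\mathcal E_\nu\ge\|u_j-u_j^\nu\|^2\ge cM^{-2}\sum_{p\in Q_i}u_j(p)^2\ge c\,\varepsilon^2M^4\vartheta^{2i}\ge c\,\vartheta^{2i}\mathcal E_0,$$
which is (4.5). ∎

Suppose that, in the setting of Theorem 4.2, the estimate (3.14) holds for all data with some fixed constant $c'>0$ and some delay $N_j$. Choose $M$ of order $(j+1)^2$, so large that the constant in (4.5) satisfies $C/M\le c'/(2\kappa_j)$. Comparing (3.14) and (4.5) at $\nu=\lfloor n_j/(12M)\rfloor$ gives $N_j\ge\nu/2-O(\kappa_j)$. For large $j$, the delay is therefore at least of order $n_j/(j+1)^2$. So Theorem 3.3 is optimal for $d=2$, up to a power of $j$.

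Two questions remain open. First, Theorem 4.1(i) shows that the factor $1-c/\kappa_j$ cannot be improved for cycles with correct phases, but it concerns only the first $c\kappa_j$ cycles. It does not bound the spectral radius of the limiting linear iteration from below. Second, Theorem 4.2 with $M=2^{j-1}$ shows that reducing the error by a fixed factor can take $c2^j$ cycles, while Theorem 3.1 shows that $C4^j$ cycles always suffice. We do not know the exact order.

## Bibliography

[1] L. Badea: *Global Convergence Rate of a Standard Multigrid Method for Variational Inequalities.* IMA J. Numer. Anal. **34**, p. 197–216 (2014)

[2] L. Badea: *On the Convergence of a Multigrid Method for Moreau-Regularized Variational Inequalities of the Second Kind.* Adv. Comput. Math. **45** (2019)

[3] L. Badea, R. Krause: *One- and Two-Level Schwarz Methods for Variational Inequalities of the Second Kind and Their Application to Frictional Contact.* Numer. Math. **120**, p. 573–599 (2012)

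[4] L. Badea, X.-C. Tai, J. Wang: *Convergence Rate Analysis of a Multiplicative Schwarz Method for Variational Inequalities.* SIAM J. Numer. Anal. **41**, p. 1052–1073 (2003)

[5] L. Chen, R. Peng, D. Wang: *$\ell_2$-norm Flow Diffusion in Near-Linear Time.* arXiv:2105.14629

[6] D. Gilbarg, N.S. Trudinger: *Elliptic Partial Differential Equations of Second Order.* 2nd ed., Springer, Berlin (1983)

[7] C. Gräser, R. Kornhuber: *Multigrid Methods for Obstacle Problems.* J. Comput. Math. **27**, p. 1–44 (2009)

[8] R. Kornhuber: *Monotone Multigrid Methods for Elliptic Variational Inequalities I.* Numer. Math. **69**, p. 167–184 (1994)

[9] R. Kornhuber: *Monotone Multigrid Methods for Elliptic Variational Inequalities II.* Preprint SC 93–19, Konrad-Zuse-Zentrum Berlin (1994); Numer. Math. **72**, p. 481–499 (1996). Theorem numbers refer to the preprint.

[10] R. Kornhuber, H. Yserentant: *Multilevel Methods for Elliptic Problems on Domains not Resolved by the Coarse Grid.* Contemp. Math. **180**, p. 49–60 (1994)

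[11] E.H. Lieb, M. Loss: *Analysis.* 2nd ed., American Mathematical Society, Providence (2001)

[12] J. Mandel: *A Multilevel Iterative Method for Symmetric, Positive Definite Linear Complementarity Problems.* Appl. Math. Optim. **11**, p. 77–95 (1984)

[13] I.P.A. Papadopoulos, M. Hintermüller: *Mesh-Dependent Iteration Count Growth in Primal-Dual Active Set Strategies.* arXiv:2607.26622

[14] J. Park: *A Sharp Convergence Estimate for Successive Subspace Correction Methods for Composite Quadratic Optimization.* arXiv:2612.49630

[15] X.-C. Tai: *Rate of Convergence for Some Constraint Decomposition Methods for Nonlinear Variational Inequalities.* Numer. Math. **93**, p. 755–786 (2003)

[16] H. Yserentant: *On the Multi-Level Splitting of Finite Element Spaces.* Numer. Math. **49**, p. 379–412 (1986)
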